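# How much flow does pure noise carry? Hermitian clustering and the Parisi constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clusterings of a directed graph are often judged by the imbalance of the edge directions between clusters. We ask what this score reads when there are no clusters. We treat four clusters on a cycle, a problem whose relaxation is solved by the top eigenvector of the Hermitian adjacency matrix. In a randomly oriented random graph with $N$ vertices and average degree $d\to\infty$, the largest net flow around the cycle is $(\mathsf P_*+o(1))N\sqrt d$, where $\mathsf P_*\approx0.7632$ is the Parisi constant. In the cyclic block model we find the exact signal strength at which the optimum rises above this level. The main step is a Gaussian comparison theorem. When $x$ ranges over an arbitrary subset of the cube and $y$ over a product set, the maximum of $x^\intercal Wy$ is the same to leading order whether $W$ is skew-symmetric or has independent entries.

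## 1 Introduction

The clusters of a directed graph (digraph) need not be dense. They may instead be groups of vertices between which most edges point the same way. Cucuringu, Li, Sun and Zanetti [10] find such groups from the eigenvectors of the Hermitian adjacency matrix. On data without a ground truth they assess the output by its *cut imbalance*, a score that has since been used as a training objective [13].

An optimised score is positive even on structureless data, so it needs a baseline. For undirected cuts, Dembo, Montanari and Sen [11] expressed the baseline through the ground-state energy $\mathsf P_*$ of the Sherrington–Kirkpatrick (SK) spin glass. We ask the directed question: *how much imbalance can be found when every edge is oriented by a fair coin, and how strong must true clusters be to change the answer?*

The nonzero entries of the Hermitian adjacency matrix are fourth roots of unity. On vectors of fourth roots of unity, its quadratic form measures the net flow around four clusters, and we answer both questions for this objective. Pure noise of average degree $d$ contains four equal clusters whose consecutive cut imbalances are all about $1.526/\sqrt d$, and this constant is best possible.

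Section 2 defines the model and the objective. Section 3 states the comparison theorem that removes skew-symmetry, and relates it to recent work on non-convex spin glasses. Section 4 gives the noise level and the threshold for the cyclic block model. All proofs are in the appendix.

**Notation.** For a digraph $G$ on a set $V$ of $N$ vertices, let $K_{u,v}=-K_{v,u}=1$ if $u\leadsto v$, and let all other entries be $0$. The Hermitian adjacency matrix is $A=iK$. We write $w(X,Y)$ for the number of edges from $X$ to $Y$. The $N\times N$ matrix $Z$ has independent standard Gaussian entries, and $W$ is skew-symmetric with independent standard Gaussian entries above the diagonal. With $H_{\rm SK}(x)=x^\intercal Zx/\sqrt{2N}$, set
$$\mathsf P(h)=\lim_{N\to\infty}\frac1N\,\mathbb E\max_{x\in\{\pm1\}^N}\Big(H_{\rm SK}(x)+h\sum_ux_u\Big),\qquad \mathsf P_*=\mathsf P(0).$$
Constants $C$ never depend on $N$ and may change from line to line.

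## 2 Directed stochastic block model and cyclic flow

We use the model of [10] with equal edge densities. There are four clusters $C_0,\dots,C_3$ of size $n$, indexed modulo $4$, and $N=4n$. Each pair of vertices is joined independently with probability $p$, and $d=pN$. An edge between $C_j$ and $C_{j+1}$ points towards $C_{j+1}$ with probability $1-\eta$. All other edges are oriented uniformly. This is the *cyclic block model*, and its signal strength is
$$\lambda=(1-2\eta)\sqrt{pn}.$$
The case $\eta=1/2$ is the *null model*. For $p=1$ it is a uniformly random tournament.

The *net flow* and the *signed cut imbalance* from $X$ to $Y$ are
$$\phi(X,Y)=w(X,Y)-w(Y,X)=\mathbf 1_X^\intercal K\mathbf 1_Y,\qquad \overrightarrow{\rm CI}(X,Y)=\frac12\cdot\frac{\phi(X,Y)}{w(X,Y)+w(Y,X)}.$$
The cut imbalance of [10] is $|\overrightarrow{\rm CI}|$. The *cyclic flow* of a partition $S_0,\dots,S_3$ of $V$ is $\sum_j\phi(S_j,S_{j+1})$, and ${\rm Flow}(G)$ is its maximum over all partitions.

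For $u\in S_j$ put $z_u=i^{-j}$, and let $(x_u,y_u)$ be $(1,1),(-1,1),(-1,-1),(1,-1)$ for $j=0,1,2,3$ respectively. Checking one edge at a time shows that the cyclic flow equals both $\frac12z^*Az$ and $\frac12x^\intercal Ky$. Hence
$${\rm Flow}(G)=\frac12\max_{z\in\{\pm1,\pm i\}^N}z^*Az=\frac12\max_{x,y\in\{\pm1\}^N}x^\intercal Ky.\tag{1}$$

*Example.* Let $z^0$ and $(x^0,y^0)$ encode the planted clusters. Then
$$\frac{\mathbb EK}{\sqrt d}=\frac\lambda N\big(x^0y^{0\intercal}-y^0x^{0\intercal}\big).\tag{2}$$
The planted partition has expected cyclic flow $\lambda N\sqrt d/2$, and its consecutive cut imbalances are about $\lambda/\sqrt d$.

## 3 Removing skew-symmetry

Each edge enters $x^\intercal Ky$ twice, with opposite signs. The next theorem says that the two occurrences may be treated as independent.

**Theorem 1.** *Fix a finite nonempty set $\mathcal Y\subset[-1,1]$ and a real $k\times k$ matrix $\Theta$. Given labels $\kappa\in\{1,\dots,k\}^N$, let $Q_{u,v}=\Theta_{\kappa_u,\kappa_v}/N$. Uniformly over $\kappa$ and over all nonempty $\mathcal X\subseteq[-1,1]^N$,*
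$$\mathbb E\sup_{x\in\mathcal X,\,y\in\mathcal Y^N}x^\intercal\Big(Q+\frac W{\sqrt N}\Big)y=\mathbb E\sup_{x\in\mathcal X,\,y\in\mathcal Y^N}x^\intercal\Big(Q+\frac Z{\sqrt N}\Big)y+o(N).$$

For example, $\mathbb E\sup_{\mathcal X}\|Wx\|_1=\mathbb E\sup_{\mathcal X}\|Zx\|_1+o(N^{3/2})$. Since $\mathcal X$ is arbitrary, the source of a flow can be restricted in any way fixed in advance, for instance to connected regions of a map.

**Corollary 2.** *In the null model with $d\to\infty$, let $\mathcal S$ be any deterministic nonempty family of vertex sets. With high probability,*
$$\max_{X\in\mathcal S,\,Y\subseteq V}\phi(X,Y)=\sqrt p\;\mathbb E\max_{X\in\mathcal S,\,Y\subseteq V}\mathbf 1_X^\intercal Z\mathbf 1_Y+o(N\sqrt d).$$

The proof of Theorem 1 interpolates between $Z$ and $W$. The derivative vanishes if the two spins $x_u,y_u$ at a typical vertex are conditionally uncorrelated at every level of the Gibbs measure's ultrametric tree. These spins can become correlated only through the fields acting on them. Skew-symmetry gives the fields a correlation of the sign *opposite* to that of the spins. Working from the leaves towards the root, we show that zero is the only consistent value.

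**Comparison with other methods.** The process $x^\intercal Wy$ is a spin glass whose covariance is proportional to the determinant of a $2\times2$ overlap matrix. The determinant is not convex, so the classical Parisi formula for vector spins [18] does not apply.

Non-convex models were solved only recently. Chen, Issa and Mourrat [8] treated multi-species models with centred Ising spins, including $x^\intercal Zy$, and we use their result. Boursier and Mourrat [6] added external fields. Boursier, Chen, Ho, Issa and Mourrat [5] treated general vector spins. Their theorem covers the Gaussian form of our null problem, and expresses its free energy as a variational problem that includes an optimisation over the law of a spin. To our knowledge this problem has not been evaluated for a skew-symmetric coupling.

Our argument does not use their formula, and it gives the value in terms of $\mathsf P_*$. Moreover, their method relies on the permutation symmetry of the sites, whereas the set $\mathcal X$ in Theorem 1 need have no symmetry.

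## 4 Analysis

We first give the noise level.

**Theorem 3 (Main Theorem).** *In the null model with $d\to\infty$, with high probability*
$${\rm Flow}(G)=(\mathsf P_*+o(1))\,N\sqrt d$$
*and*
$$\max_{|S_0|=\dots=|S_3|}\ \min_j\ \overrightarrow{\rm CI}(S_j,S_{j+1})=\frac{2\mathsf P_*+o(1)}{\sqrt d}.$$

In particular, the skew adjacency matrix of a random tournament has $\ell_\infty\to\ell_1$ norm $(2\mathsf P_*+o(1))N^{3/2}$. By [11], $\mathsf P_*N\sqrt d$ is also the leading term of the number of cut edges minus uncut edges in a maximum cut of a sparse random graph. For $d\gg\log N$ we have $\|A\|=(2+o(1))\sqrt d$ (see [4]), so the spectral bound $N\|A\|/2$ overestimates (1) by the factor $1/\mathsf P_*\approx1.31$.

The planted partition scores above the noise level only when $\lambda>2\mathsf P_*$. The optimum responds to the clusters earlier.

**Theorem 4.** *Consider the cyclic block model with $d\to\infty$ and $\lambda\ge0$ fixed.*

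1. *If $\lambda\le1$, then ${\rm Flow}(G)=(\mathsf P_*+o(1))N\sqrt d$ with high probability.*
2. *If $\lambda>1$, there is $c>0$ such that, with high probability, ${\rm Flow}(G)\ge(\mathsf P_*+2c)N\sqrt d$ and every partition with cyclic flow at least $(\mathsf P_*+c)N\sqrt d$ satisfies $|z^*z^0|^2\ge cN^2/\lambda$.*

Since $\|\mathbb EA\|=\lambda\sqrt d$, the point $\lambda=1$ is the usual threshold for an eigenvalue to leave the bulk. For $1<\lambda<2\mathsf P_*$, the true clusters score less than the best partition of pure noise, and yet every nearly optimal partition is correlated with them. For undirected synchronisation, the analogous threshold was predicted by the replica method in [14].

These results concern the optimum and make no claim about finding it efficiently. They do not cover three clusters, or a single pair of sets required to be disjoint, because there the permitted values of $y_u$ depend on $x_u$.

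## A Appendix: proofs

Section A.1 collects known results. Sections A.2 and A.3 prove Theorem 1, and Section A.4 proves the statements about digraphs.

### A.1 Known results

The first result is the zero-temperature limit of the one-species reduction for balanced models in [8], applied to the bipartite model with equal sides.

**Theorem 5 ([8]).** $N^{-3/2}\,\mathbb E\max_{x,y\in\{\pm1\}^N}x^\intercal Zy\to2\mathsf P_*$.

For $\sigma=(x,y)$ write $\sigma_u=(x_u,y_u)^\intercal$. The *overlap* $R(\sigma,\sigma')=\frac1N\sum_u\sigma_u\sigma_u'^\intercal$ has entries $R^{xx},R^{xy},R^{yx},R^{yy}$. For replicas $\sigma^1,\sigma^2,\dots$, put $R_{\ell\ell'}=R(\sigma^\ell,\sigma^{\ell'})$ and $T_{\ell\ell'}=\operatorname{tr}R_{\ell\ell'}$.

Let $\mathcal C$ be the countable family of finite products $\psi(R)=\prod_iv_i^\intercal R^{\circ a}v_i$, where $v_i\in\mathbb Q^2$ and $R^{\circ a}$ is an entrywise power with $a\ge1$. The Ghirlanda–Guerra identities state that
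$$\mathbb E[f\psi(R_{1,m+1})]=\frac1m\,\mathbb Ef\;\mathbb E\psi(R_{12})+\frac1m\sum_{\ell=2}^m\mathbb E[f\psi(R_{1\ell})]\tag{3}$$
for all $m$, all $\psi\in\mathcal C$ and all bounded measurable functions $f$ of the overlaps of the first $m$ replicas. They extend to every bounded measurable $\psi$ that depends only on the trace.

**Theorem 6 (ultrametricity [16] and synchronisation [17, 18]).** *Let $(R_{\ell\ell'})$ be a limit in law of overlap arrays of replicas. Suppose that it satisfies (3) and that $R_{\ell\ell}=D$ is deterministic. Then $T_{23}\ge\min(T_{12},T_{13})$ almost surely. Moreover, $R_{\ell\ell'}=\mathsf p(T_{\ell\ell'})$ for $\ell\neq\ell'$, where $\mathsf p$ is a deterministic, Lipschitz, nondecreasing map into the symmetric positive semidefinite matrices.*

**Theorem 7 ([2]).** *Consider an array with values in a compact metric space, indexed by the leaves $\alpha$ of the rooted tree $\mathbb N^{r+1}$. If its law is invariant under tree automorphisms, then it has the law of $(g(\omega_\emptyset,\omega_{\alpha|1},\dots,\omega_\alpha))_\alpha$. Here $g$ is measurable, and the $\omega$'s are independent uniform variables attached to the vertices.*

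We also use Ruelle cascades ([16, Chapter 2], [21, Section 14.3]). Let $\pi_0,\dots,\pi_r>0$ sum to $1$, and put $\zeta_j=\pi_0+\dots+\pi_j$. The cascade is a random probability measure charging every point of $\mathbb N^r$. Sample from it repeatedly and give each sample its own child in $\mathbb N^{r+1}$. Let $J_{\ell\ell'}$ be the depth of the last common ancestor of two samples. Then $J_{12}$ has law $\pi$, and $J$ satisfies the scalar form of (3).

Attach independent random variables to the vertices, with laws depending only on the depth. Along one branch, let $\mathcal F_j$ be generated by the variables at depths up to $j$. Given a function $\Phi_{r+1}$ of the branch with all exponential moments finite, define
$$\Phi_j=\frac1{\zeta_j}\log\mathbb E\big[e^{\zeta_j\Phi_{j+1}}\mid\mathcal F_j\big],\qquad \frac{d\widetilde{\mathbb P}}{d\mathbb P}=\prod_{j=0}^re^{\zeta_j(\Phi_{j+1}-\Phi_j)}.\tag{4}$$
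The *reweighting formula* describes two samples drawn after reweighting by $e^{\Phi_{r+1}}$. Averaged over all randomness, they have $J_{12}=a$ with probability $\pi_a$. Given this event, their branches each have law $\widetilde{\mathbb P}$, agree up to depth $a$, and are conditionally independent given $\mathcal F_a$.

### A.2 A sign lemma

Along a branch, take three independent ingredients:

- independent uniform variables $\omega_0,\dots,\omega_{r+1}$;
- a centred Gaussian walk $g_0,\dots,g_{r+1}$ in $\mathbb R^2$ with independent increments;
- a uniform element $y\in\mathcal Y$, revealed at depth $r+1$.

Let $x=x(\omega_0,\dots,\omega_{r+1})\in[-1,1]$ and $h_j=e(\omega_0)+g_j$, where $|e|\le C_0$ and $\mathbb E|g_{r+1}|^2\le C_0$. Apply (4) to $\Phi_{r+1}=xh_{r+1}^1+yh_{r+1}^2$, and set
$$\rho_j=\mathbb E\,g_j^1g_j^2,\qquad \Gamma_a=\widetilde{\mathbb E}\,\widetilde{\rm Cov}(x,y\mid\mathcal F_a).$$

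**Lemma 8.** *Let $0\le a<b\le r+1$ and suppose that $\rho_b=\dots=\rho_{r+1}$. Put $\epsilon=\sum_{a<j<b}\pi_j$ and $\mu=\max_{a\le j\le b}|\rho_j-\rho_b|$. Then*
$$(\rho_b-\rho_a)\,\Gamma_a\ge-C\,|\rho_b-\rho_a|\,\epsilon\mu,$$
*where $C$ depends only on $C_0$.*

*Proof.* Regard $\Phi_j$ as a function of $h_j$ and of the non-Gaussian variables in $\mathcal F_j$. Write $\widetilde{\mathbb E}_j=\widetilde{\mathbb E}[\,\cdot\mid\mathcal F_j]$. Differentiating (4) gives
$$\nabla\Phi_j=\widetilde{\mathbb E}_j\nabla\Phi_{j+1},\qquad \nabla^2\Phi_j+\zeta_j(\nabla\Phi_j)^{\otimes2}=\widetilde{\mathbb E}_j\big[\nabla^2\Phi_{j+1}+\zeta_j(\nabla\Phi_{j+1})^{\otimes2}\big].\tag{5}$$
So the first derivatives are martingales in $[-1,1]$, and the diagonal second derivatives lie in $[0,1]$. Jensen's inequality gives $|\Phi_j|\le C(1+|h_j|)$. The same bounds hold for the functions $\Phi_j^1$ and $\Phi_j^2$ obtained by starting (4) from $xh_{r+1}^1$ and from $yh_{r+1}^2$.

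*Step 1: approximate splitting.* After depth $b$ the two coordinates of the walk have independent increments. Hence $\Phi_j=\Phi_j^1+\Phi_j^2$ for $j\ge b$. Under $\widetilde{\mathbb P}$, given $\mathcal F_b$, the spins $x$ and $y$ are independent, with means $m_1=\partial\Phi_b^1$ and $m_2=\partial\Phi_b^2$.

We claim that
$$|\Phi_j-\Phi_j^1-\Phi_j^2|\le3\mu\qquad(a\le j<b).\tag{6}$$
Multiply the off-diagonal covariance of each increment by $t\in[0,1]$. At $t=0$ the left side vanishes. The derivative of $\Phi_j$ in $t$ is $\sum_{l=j}^r(\rho_{l+1}-\rho_l)c_l$, where
$$c_l=\widetilde{\mathbb E}_j\big[\partial_1\partial_2\Phi_{l+1}+\zeta_l\,\partial_1\Phi_{l+1}\,\partial_2\Phi_{l+1}\big].$$
We have $|c_r|\le1$, and (5) gives $|c_l-c_{l-1}|\le\pi_l$. Summation by parts proves (6).

*Step 2: merging the levels between $a$ and $b$.* Condition on $\mathcal F_a$. The density of $\widetilde{\mathbb P}$ on $\mathcal F_b$ is proportional to $\exp(\zeta_{b-1}\Phi_b-\sum_{a<j<b}\pi_j\Phi_j)$. By (6), this is $e^{O(\epsilon\mu)}M_1M_2$, where
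$$M_i=\exp\Big(\zeta_{b-1}\Phi_b^i-\sum_{a<j<b}\pi_j\Phi_j^i\Big).$$
Let hats denote a conditionally independent copy of the branch. Let $P_i$ be the average of $(m_i-\hat m_i)M_i\hat M_i$ over the non-Gaussian variables. These are the $\omega$'s for $i=1$ and the $y$'s for $i=2$, so the two averages are taken independently. Therefore
$$\widetilde{\rm Cov}(x,y\mid\mathcal F_a)=\frac{\mathbb E P_1P_2}{2(\mathbb EM_1M_2)^2}+O(\epsilon\mu).\tag{7}$$

Define $P_i^0$ in the same way with $M_i$ replaced by $e^{\zeta_{b-1}\Phi_b^i}$. Both $P_i$ and $P_i^0$ are functions of $(h_j^i,\hat h_j^i)_{a<j\le b}$, and both have mean zero by antisymmetry.

Let $h_*$ be the largest norm of a position of the two walks from depth $a$ on. The gradients of $P_i$ and $P_i^0$ have $\ell_1$ norm at most $Ce^{Ch_*}$. The gradient of $P_i-P_i^0$ has $\ell_1$ norm at most $C\epsilon e^{Ch_*}$, because the omitted terms have total weight $\epsilon$. By Doob's inequality, $\mathbb Ee^{Ch_*}\le C'e^{C|h_a|}$.

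Every conditional covariance between a first and a second coordinate is either $0$ or $\rho_{\min(j,j')}-\rho_a$. Its absolute value is therefore at most $2\mu$. Interpolating these covariances to zero gives
$$|{\rm Cov}(f_1,f_2)|\le2\mu\,\big(\mathbb E\|\nabla f_1\|_1^2\;\mathbb E\|\nabla f_2\|_1^2\big)^{1/2}$$
whenever $f_i$ depends only on the $i$-th coordinates. Applying this to $(P_1-P_1^0,P_2)$ and to $(P_1^0,P_2-P_2^0)$ yields
$$|\mathbb EP_1P_2-\mathbb EP_1^0P_2^0|\le C\epsilon\mu\,e^{C|h_a|}.\tag{8}$$

*Step 3: the sign.* We use the duplication argument of Ginibre [12]. Let $F_i(u)$ be the average of $e^{\zeta_{b-1}\Phi_b^i}$ over the non-Gaussian variables when $h_b^i=u$. It is an average of log-convex functions, so it is log-convex. With $u=h_b^i$ and $\hat u=\hat h_b^i$,
$$P_i^0=\zeta_{b-1}^{-1}F_i(u)F_i(\hat u)\big[(\log F_i)'(u)-(\log F_i)'(\hat u)\big].$$
For fixed $u+\hat u$, this is an odd function of $u-\hat u$, and it is nonnegative when $u\ge\hat u$.

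The vector $h_b-\hat h_b$ is independent of $h_b+\hat h_b$. It is centred Gaussian with off-diagonal covariance $2(\rho_b-\rho_a)$. Given the absolute values of its coordinates, their product is at least as likely to have the sign of $\rho_b-\rho_a$ as the opposite sign. Hence $(\rho_b-\rho_a)\,\mathbb EP_1^0P_2^0\ge0$.

Finally, Jensen's inequality gives $(\mathbb EM_1M_2)^{-1}\le Ce^{C|h_a|}$. The density in (4) equals $\exp(\Phi_{r+1}-\sum_j\pi_j\Phi_j)\le Ce^{C\max_j|h_j|}$, so $\widetilde{\mathbb E}e^{C|h_a|}\le C'$. Insert (8) into (7) and average over $\mathcal F_a$ under $\widetilde{\mathbb P}$. ∎

### A.3 Proof of Theorem 1

It suffices to treat an arbitrary sequence of sets $\mathcal X$ and labels $\kappa$. Rounding $x$ to a grid of mesh $\delta$ changes both sides by $O(\delta N)$, because the matrices have bounded expected operator norm. So we may assume that $|\mathcal X|\le e^{CN}$. A maximum is then within $CN/\beta$ of $\beta^{-1}\log\sum e^{\beta(\cdot)}$, and it is enough to compare free energies at each fixed $\beta>0$.

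*Step 1: interpolation and perturbation.* Let $W_s=\sqrt{1-s}\,Z+\sqrt s\,W$, with $Z$ and $W$ independent. The covariance of $x^\intercal W_sy/\sqrt N$ is $N(R^{xx}R^{yy}-sR^{xy}R^{yx})$.

We perturb as in [16, 18]. Put $L=N^{3/8}$ and define observables $Y_1,Y_2,\dots$ as follows. The first $2k+3$ are the three distinct entries of $R(\sigma,\sigma)$, and the magnetisations $\frac1N\sum_{\kappa_u=c}x_u$ and $\frac1N\sum_{\kappa_u=c}y_u$. The others are $Y_j=H_j/L$, where the $H_j$ are independent centred Gaussian processes with covariances $\psi_j(R)$. Here the $\psi_j$ enumerate $\mathcal C$, rescaled so that $\psi_j$ and its first derivatives are bounded by $4^{-j}$ on $[-1,1]^{2\times2}$. Concretely, $H_j$ is the inner product of a standard Gaussian tensor with a multiple of
$$\bigotimes_iN^{-a/2}\big(v_{i,1}x^{\otimes a}+v_{i,2}y^{\otimes a}\big).$$

For independent $\theta_j$ uniform on $[1,2]$, set
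$$\mathcal H(\sigma)=\beta x^\intercal\big(Q+W_s/\sqrt N\big)y+L^2\sum_j\theta_jY_j(\sigma),\qquad \mathcal F=\log\sum_{\sigma\in\mathcal X\times\mathcal Y^N}e^{\mathcal H(\sigma)}.$$
Write $\langle\cdot\rangle$ for the Gibbs average and $\mathbb E$ for expectation at fixed $\theta$. The perturbation changes $\mathbb E\mathcal F$ by $O(L^2)=o(N)$. Gaussian integration by parts gives
$$\frac d{ds}\frac{\mathbb E\mathcal F}N=-\frac{\beta^2}2\,\mathbb E\big\langle(R_{11}^{xy})^2-R_{12}^{xy}R_{12}^{yx}\big\rangle.\tag{9}$$
By dominated convergence, it remains to show that the $\theta$-average of (9) tends to $0$ for each $s\in(0,1)$.

As a function of $\theta_j\in[0,3]$, $\mathcal F$ is convex, with $\mathcal F'=L^2\langle Y_j\rangle$ and $\mathcal F''=L^4\langle(Y_j-\langle Y_j\rangle)^2\rangle$. Integration by parts gives $|\mathbb E\langle Y_j\rangle|\le C$, so
$$\int_1^2\mathbb E\langle(Y_j-\langle Y_j\rangle)^2\rangle\,d\theta_j\le C/L^2.$$
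Gaussian concentration gives $\mathbb E|\mathcal F-\mathbb E\mathcal F|\le C\sqrt N$. Comparing derivatives with difference quotients of step $\delta$, we get
$$\int_1^2\mathbb E|\mathcal F'-\mathbb E\mathcal F'|\,d\theta_j\le C(\delta L^2+\sqrt N/\delta).$$
With $\delta=N^{-1/8}$, the two bounds give $\mathbb E_\theta\mathbb E\langle|Y_j-\mathbb E\langle Y_j\rangle|\rangle\le CN^{-1/8}$.

Suppose that the average of (9) does not tend to $0$ for some $s\in(0,1)$. By Markov's inequality, there are a subsequence and deterministic parameters $\theta=\theta(N)$ with two properties: (9) stays away from $0$, and every $Y_j$ converges in probability under $\mathbb E\langle\cdot\rangle$ to a constant. We derive a contradiction.

*Step 2: removing a vertex.* Let $U$ be an independent uniform vertex, and obtain $\sigma^-$ from $\sigma$ by setting $\sigma_U=0$. Let $\langle\cdot\rangle_-$ be the average over $\mathcal X\times\mathcal Y^N$ with weights $e^{\mathcal H(\sigma^-)}$. Under this measure, $y_U$ is uniform and independent of all other coordinates. This is the only use of the product structure. We have
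$$\mathcal H(\sigma)-\mathcal H(\sigma^-)=\sigma_U\cdot\big(g(\sigma)+e(\sigma)\big)+{\rm rem}(\sigma),\tag{10}$$
where, with sums over $v\neq U$,
$$g(\sigma)=\frac\beta{\sqrt N}\Big(\sum_v(W_s)_{U,v}\,y_v,\ \sum_vx_v(W_s)_{v,U}\Big),\qquad e(\sigma)=\beta\Big(\sum_vQ_{U,v}\,y_v,\ \sum_vx_vQ_{v,U}\Big).$$

Given $U$, the right side of (10) uses only Gaussian variables with an index equal to $U$. It is therefore independent of $\langle\cdot\rangle_-$. The remainder has mean and variance $O(L^2/N)=o(1)$. Up to $O(1/N)$, the covariance of $g$ is
$$\Lambda(R)=\beta^2\begin{pmatrix}R^{yy}&-sR^{yx}\\-sR^{xy}&R^{xx}\end{pmatrix}.$$
Thus (10) has bounded exponential moments under $\mathbb E\langle\cdot\rangle_-$. It follows that the density between the two Gibbs measures, and its inverse, have bounded moments. Convergence in probability to a constant under either measure therefore implies it under the other.

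In particular, each $Y_j(\sigma^-)$ converges to a constant under $\mathbb E\langle\cdot\rangle_-$. The convergence holds in $L^1$, since two integrations by parts bound the second moment. Convergence of the magnetisations gives $e(\sigma)-e_{\kappa_U}\to0$ for some deterministic vectors $e_1,\dots,e_k$.

Call $(x_U^\ell,\kappa_U)$ the *mark* of replica $\ell$. Pass to a subsequence along which overlaps and marks converge jointly in law under $\mathbb E\langle\cdot\rangle_-$. The limiting self-overlap is a constant matrix $D$. Let $f$ be a continuous function of the overlaps and marks of $m$ replicas. For each Gaussian observable, integration by parts gives
$$\mathbb E\langle f\,Y_j(\sigma^{1,-})\rangle_-=\theta_j\,\mathbb E\Big\langle f\Big(\sum_{\ell\le m}\psi_j(R_{1\ell})-m\psi_j(R_{1,m+1})\Big)\Big\rangle_-+o(1).$$
Replace $Y_j$ by its limit and compare with the case $f=1$, $m=1$. This shows that the limiting array satisfies (3), *even when $f$ depends on the marks*.

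Apply Theorem 6. Let $\zeta$ be the law of $T_{12}$, and put $\tau=\operatorname{tr}D$ and $\Sigma=\operatorname{supp}\zeta\cup\{\tau\}$. Since $R_{11}+R_{22}-R_{12}-R_{21}\succeq0$, we have $\mathsf p\preceq D$ on the support. We may therefore set $\mathsf p(\tau)=D$. On $\Sigma$, the map $\mathsf p$ is nondecreasing with $\operatorname{tr}\mathsf p(t)=t$, so its entries are $1$-Lipschitz. Define
$$\Delta(t)=D^{xy}-\mathsf p^{xy}(t)\qquad(t\in\Sigma),$$
and extend $\Delta$ continuously to $\mathbb R$. If $\Delta=0$ on $\Sigma$, then (9) tends to $0$, which is the required contradiction.

Let $t_*$ be the least point of $\Sigma$ such that $\Delta=0$ on $\Sigma\cap[t_*,\tau]$. It remains to rule out $\zeta([0,t_*))>0$.

*Step 3: representing the marks.* Fix $\delta>0$. Choose a finite subset of $\Sigma$, containing $t_*$, such that each point of $\Sigma$ lies at most $\delta$ above one of its points. Round each $T_{\ell\ell'}$ with $\ell\neq\ell'$ down to this subset. Let $t_0<\dots<t_r$ be the values taken with positive probabilities $\pi_0,\dots,\pi_r$, and set $t_{r+1}=\tau$. Write the rounded array as $t_{J_{\ell\ell'}}$.

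The array $J$ is ultrametric. By (3), given $J$ and the marks on the first $m$ replicas, $J_{\ell,m+1}$ has law
$$\frac1m\Big(\pi+\sum_{\ell'\le m,\ \ell'\ne\ell}\delta_{J_{\ell\ell'}}\Big).$$
By ultrametricity, any two events of the form $\{J_{\ell,m+1}\ge j\}$ are conditionally nested or disjoint. These marginals therefore determine the conditional law of the whole vector $(J_{\ell,m+1})_{\ell\le m}$, and that law does not involve the marks.

Two consequences follow. First, $J$ has the law of the cascade array with parameters $\pi$. Second, given $J$ on the first $m$ replicas, their marks are independent of $(J_{\ell,m+1})_{\ell\le m}$.

To distinct leaves $\alpha^1,\dots,\alpha^m$ of $\mathbb N^{r+1}$, assign the conditional law of $m$ marks given that $J$ matches their depths of common ancestry. This event has positive probability. The assigned laws are consistent by the second consequence, and they are invariant under tree automorphisms. Kolmogorov's extension theorem and Theorem 7 now represent the marks as $x(\omega_0,\dots,\omega_{r+1})$ and $\kappa(\omega_0)$, evaluated along the branches of an independent cascade. The label depends only on $\omega_0$ because it is common to all replicas.

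We are in the setting of Section A.2, with $e=e_{\kappa(\omega_0)}$ and ${\rm Cov}(g_j)=\Lambda(\mathsf p(t_j))$. This walk exists because $\Lambda$ is linear and preserves positive semidefiniteness. The constant $C_0$ does not depend on $\delta$.

*Step 4: self-consistency.* For continuous $\varphi$, put
$$B_{\ell\ell'}=\varphi(T_{\ell\ell'})\big[x_U^\ell(y_U^\ell-y_U^{\ell'})-\Delta(T_{\ell\ell'})\big].$$
The original Gibbs measure does not depend on $U$. Averaging over $U$ therefore turns $x_U^1(y_U^1-y_U^2)$ into $R_{11}^{xy}-R_{12}^{xy}$, and so $\mathbb E\langle B_{12}\rangle\to0$.

Let $w_\ell$ be the exponential of (10) at replica $\ell$. Since $w_\ell^{\pm1}$ have bounded moments, the law of large numbers gives
$$\mathbb E\langle B_{12}\rangle=\mathbb E\bigg\langle\frac{\sum_{\ell\ne\ell'\le m}w_\ell w_{\ell'}B_{\ell\ell'}}{(\sum_{\ell\le m}w_\ell)^2}\bigg\rangle_-+O(m^{-1/2}),$$
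uniformly in $N$. The same estimate holds for the cascade, uniformly in $\delta$.

Fix $m$, discard the vanishing terms in (10), and integrate out $g$ and the $y_U^\ell$. The ratio becomes a bounded continuous function of the overlaps and marks of $m$ replicas. Rounding moves these overlaps by at most $\delta$. We may thus let $N\to\infty$, then $\delta\to0$, then $m\to\infty$. By the reweighting formula,
$$\sum_{a=0}^r\pi_a\,\varphi(t_a)\big(\Gamma_a-\Delta(t_a)\big)\longrightarrow0\qquad(\delta\to0).\tag{11}$$

*Step 5: contraction.* Let $b$ be the first index with $t_b\ge t_*$. Then $\rho_b=\dots=\rho_{r+1}$, and
$$\rho_b-\rho_j=-s\beta^2\Delta(t_j)\qquad\text{for all }j.$$
The minus sign comes from skew-symmetry. Put $M(t)=\max_{\Sigma\cap[t,\tau]}|\Delta|$. If $t\in\Sigma$ rounds to $t_a$ with $a<b$, then Lemma 8 gives
$$\Delta(t_a)\Gamma_a\le C\,|\Delta(t_a)|\;\zeta\big((t,t_*)\big)\,(M(t)+\delta).$$
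For $a\ge b$ we have $\Delta(t_a)=0$. Take $\varphi=f\Delta$ in (11), with $f\ge0$ continuous. Then
$$\int f\Delta^2\,d\zeta\le C\int_{t<t_*}f(t)\,|\Delta(t)|\;\zeta\big((t,t_*)\big)\,M(t)\,\zeta(dt).$$
Since $f$ is arbitrary, $|\Delta(t)|\le C\zeta((t,t_*))M(t)$ for $\zeta$-almost every $t<t_*$.

Suppose that $\zeta([0,t_*))>0$. Then the interval $I=\{t<t_*:\zeta((t,t_*))\le1/(2C)\}$ has positive $\zeta$-measure. Let $M_I$ be the essential supremum of $|\Delta|$ on $I$. By continuity of $\Delta$, we have $M(t)\le M_I$ for almost every $t\in I$. Hence $M_I\le M_I/2$, and so $M_I=0$. Thus $M(t)=0$ for some $t\in\Sigma$ below $t_*$, contradicting the choice of $t_*$. ∎

### A.4 Proofs for digraphs

We first pass from the digraph to Gaussian noise by Lindeberg's method.

**Lemma 9.** *Let $\lambda$ be fixed, $d\to\infty$ and $\bar K=(K-\mathbb EK)/\sqrt d$. For any deterministic matrix $Q$ and nonempty set $\mathcal B$ of pairs of vectors in $\{-1,0,1\}^N$, with high probability*
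$$\max_{\mathcal B}x^\intercal(Q+\bar K)y=\mathbb E\max_{\mathcal B}x^\intercal(Q+W/\sqrt N)y+o(N).$$

*Proof.* The entries of $\bar K$ above the diagonal are independent and centred. They have variance $1/N+O(N^{-2})$ and third absolute moment $O(1/(N\sqrt d))$. The function $\beta^{-1}\log\sum_{\mathcal B}e^{\beta(\cdot)}$ is within $CN/\beta$ of the maximum. Its second and third derivatives in one entry are $O(\beta)$ and $O(\beta^2)$.

Replacing the entries one at a time shows that the expected maxima differ by $O(N/\beta+\beta+\beta^2N/\sqrt d)$. Take $\beta=d^{1/6}$. By the Efron–Stein inequality, each maximum has variance $O(N)$. ∎

*Proof of Corollary 2.* Apply Lemma 9 and Theorem 1 with $Q=0$, $\mathcal Y=\{0,1\}$ and $\mathcal X=\{\mathbf 1_X:X\in\mathcal S\}$. ∎

*Proof of Theorem 3.* The first assertion follows from (1), Lemma 9, Theorem 1 and Theorem 5.

By Chernoff's inequality and a union bound, with high probability every two disjoint sets of size $N/4$ are joined by $(1+o(1))Nd/16$ edges. This gives the upper bound in the second assertion. For the lower bound, we need four equal parts whose consecutive net flows are each $(\mathsf P_*/4-o(1))N\sqrt d$.

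On pairs of sign vectors with $x\cdot y=0$, the processes $x^\intercal Wy/\sqrt N$ and $H_{\rm SK}(x)+H_{\rm SK}(y)$ both have variance $N$. Their covariances satisfy $N\det R\le\frac N2\|R\|_F^2$. By Slepian's inequality, the first has the larger expected maximum.

By [9, Theorem 1], for each $\epsilon>0$ there are, with high probability, two sign vectors with SK energy at least $(\mathsf P_*-\epsilon)N$ and overlap at most $\epsilon$ in absolute value. Making them orthogonal costs $O(\sqrt\epsilon N)$ in energy. Lemma 9 therefore yields a partition with cyclic flow $(\mathsf P_*-o(1))N\sqrt d$ and $x\cdot y=0$, which means $|S_0\cup S_2|=N/2$.

Put $a=\mathbf 1_{S_0}-\mathbf 1_{S_2}$ and $b=\mathbf 1_{S_1}-\mathbf 1_{S_3}$, so that the cyclic flow is $a^\intercal Kb$. Take independent uniform signs $\xi_u$. Replace $K_{u,v}$ by $\xi_u\xi_vK_{u,v}$, which preserves the null model, and move $u$ from $S_j$ to $S_{j+2}$ whenever $\xi_u=-1$. The net flow from the new $S_0$ to the new $S_1$ is
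$$\tfrac14\,(a+\xi\circ|a|)^\intercal K\,(b+\xi\circ|b|).$$
Given $K$, it has mean $a^\intercal Kb/4$ and variance at most $N\|K\|^2$. The same holds for the other three pairs.

Counting closed walks gives $\mathbb E\operatorname{tr}A^6=O(Nd^3)$, so $\|K\|=O(N^{1/6}\sqrt d)$ in probability. Each net flow is therefore a quarter of the total, up to $o(N\sqrt d)$. The parts have sizes $N/4+O(\sqrt N)$ in probability. Equalising them changes each net flow by $O(N^{3/4}\|K\|)=o(N\sqrt d)$. ∎

For Theorem 4 we need the response of the SK ground state to a small field. We use the zero-temperature Parisi formula in its control form ([1], [9, Section 2]):
$$\mathsf P(h)=\inf_\gamma\max_{|u|\le1}\ \mathbb E\Big|h+B_1+\int_0^1\gamma u\,dt\Big|-\frac12\int_0^1\gamma(t)\big(\mathbb Eu_t^2+t\big)\,dt.\tag{12}$$
Here $B$ is a Brownian motion, $u$ is progressively measurable, and $\gamma\ge0$ is nondecreasing and integrable on $[0,1)$.

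For $h=0$, let $\gamma_*$ be the minimiser and $\Psi$ the solution of its Parisi equation, with $\Psi(1,x)=|x|$. The optimal control is $u_t=\partial_x\Psi(t,X_t)$, where $dX_t=\gamma_*(t)u_t\,dt+dB_t$ and $X_0=0$. The function $\partial_x\Psi(t,\cdot)$ is odd and increasing. Also $du_t=\partial_x^2\Psi(t,X_t)\,dB_t$, with $\partial_x^2\Psi$ bounded and continuous away from $t=1$.

Optimality gives $\mathbb Eu_t^2=t$ on the support of $d\gamma_*$ [9, Section 2.2]. By [7, 15], this support is all of $[0,1)$.

**Lemma 10.** $\liminf_{h\downarrow0}(\mathsf P(h)-\mathsf P_*)/h^2\ge1/2$.

*Proof.* Let $u_1=\lim_{t\uparrow1}u_t$. Convexity gives $u_1X_1=|X_1|$, so (12) and $\mathbb Eu_t^2=t$ yield $\mathsf P_*=\mathbb Eu_1B_1$. Since $\mathbb Eu_\epsilon B_\epsilon\le\epsilon$, we have
$$\mathbb Eu_1(B_1-B_\epsilon)\ge\mathsf P_*-\epsilon.$$
The identity $\mathbb Eu_t^2=t$ also forces $\partial_x^2\Psi(0,0)=1$. Hence $u_\epsilon/\sqrt\epsilon$ converges to $\mathcal N(0,1)$ in the Wasserstein distance $\mathcal W_2$.

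Fix $\delta\in(0,1)$ and let $h=\delta\sqrt\epsilon$. Give $X'_\epsilon$ the sign of $h+B_\epsilon$, and let $|X'_\epsilon|$ be the increasing function of $|h+B_\epsilon|$ that has the law of $|X_\epsilon|$. From time $\epsilon$ on, let $X'$ follow the equation for $X$, and put $u'_t=\partial_x\Psi(t,X'_t)$. Put $u'_t=0$ before time $\epsilon$. By symmetry, $\mathbb Eu_t'^2=t$ for $t\ge\epsilon$, and $\mathbb Eu'_1(B_1-B_\epsilon)\ge\mathsf P_*-\epsilon$.

The control $u\equiv1$ shows that the maximum in (12) is at least $\gamma(1/2)/16$. So for $h\le1$ we may restrict the infimum to $\gamma(1/2)\le C$. Use the control $u'$, and bound the absolute value below by multiplying its argument by $u'_1$. This gives
$$\mathsf P(h)\ge\mathbb E\,u'_\epsilon(h+B_\epsilon)+\mathsf P_*-\epsilon-C\epsilon^2.$$

By construction, $\mathbb E(u'_\epsilon-h-B_\epsilon)^2/\epsilon$ converges to the squared $\mathcal W_2$ distance between the laws of $|\mathcal N(\delta,1)|$ and $|\mathcal N(0,1)|$. Apply Talagrand's inequality $\mathcal W_2^2\le2\,{\rm KL}$ [20] to the even mixture of $\mathcal N(\pm\delta,1)$, and bound ${\rm KL}$ by the $\chi^2$-divergence. The squared distance is then at most $2(\cosh\delta^2-1)\le2\delta^4$. Expanding the square gives
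$$\mathbb E\,u'_\epsilon(h+B_\epsilon)\ge\epsilon\big(1+\delta^2/2-\delta^4-o(1)\big).$$
Hence the lower limit is at least $1/2-\delta^2$ for every $\delta$. ∎

*Proof of Theorem 4.* Let $Q$ be the matrix in (2). By Lemma 9, it suffices to study $\max x^\intercal(Q+W/\sqrt N)y$ over sign vectors. We may take $x^0,y^0$ independent and uniform. Up to a permutation, this changes $O(\sqrt N)$ labels in expectation, and so changes the expected maximum by $O(\sqrt N)$.

For two partitions with encodings $z,z'$ and overlap $R$,
$$\det R\le\tfrac14\big[(R^{xx}+R^{yy})^2+(R^{xy}-R^{yx})^2\big]=|z^*z'/N|^2.\tag{13}$$

*Part 1.* We use the second moment method, as in [19]. The likelihood ratio of $Q+W/\sqrt N$ with respect to $W/\sqrt N$ has second moment $\mathbb E\exp(\lambda^2N\det R)$, where $R$ is the overlap of two independent uniform partitions.

For such partitions, the right side of (13) is $(\mu_1^2+\mu_2^2)/2$, where $\mu_1,\mu_2$ are independent averages of $N$ uniform signs. Since $\mathbb P(\mu_1=t)\le e^{-Nt^2/2}$, the second moment is at most $(N+1)^2$ when $\lambda\le1$.

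Without the signal, the maximum deviates from $2\mathsf P_*N$ by $\epsilon N$ with exponentially small probability. By the Cauchy–Schwarz inequality, the same is true with the signal.

*Part 2.* By Theorem 1 we may replace $W$ by $Z$. Fix a feasible magnetisation $\mu$. Let $(\hat x,\hat y)$ maximise $x^\intercal Zy$ subject to $x\cdot x^0=y\cdot y^0=\mu N$, with ties broken uniformly.

The pair $(\hat x\circ x^0,\hat y\circ y^0)$ is independent of $(x^0,y^0)$. So $\hat x\cdot y^0$ and $\hat y\cdot x^0$ have second moment $N$, and $\mathbb E\,\hat x^\intercal Q\hat y=\lambda\mu^2N+O(1)$.

Let $E_N(\mu)$ be the expected maximum of $H_{\rm SK}/N$ at magnetisation $\mu$. As in [3], the inequality $R^{xx}R^{yy}\le\frac12((R^{xx})^2+(R^{yy})^2)$ compares $x^\intercal Zy/\sqrt N$ with the sum of two independent SK models. Slepian's inequality then gives, for every $h$,
$$\frac1N\,\mathbb E\max x^\intercal\Big(Q+\frac Z{\sqrt N}\Big)y\ \ge\ \max_\mu\big(2E_N(\mu)+\lambda\mu^2\big)-o(1)\ \ge\ 2\mathsf P(h)-\frac{h^2}\lambda-o(1).$$
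The last step uses $\lambda\mu^2\ge2h\mu-h^2/\lambda$ and Gaussian concentration over the $N+1$ values of $\mu$. If $\lambda>1$, Lemma 10 provides $h$ with $2\mathsf P(h)-h^2/\lambda>2\mathsf P_*$. This proves the lower bound on ${\rm Flow}(G)$.

Finally, Lemma 9 with $Q=0$ gives $\max x^\intercal\bar Ky=(2\mathsf P_*+o(1))N$ with high probability. A partition with cyclic flow at least $(\mathsf P_*+c)N\sqrt d$ must therefore satisfy $x^\intercal Qy\ge cN$. Now $x^\intercal Qy=\lambda N\det R$, where $R$ is its overlap with the planted partition, and (13) completes the proof. ∎
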